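# A SHORT PROOF OF THE SHRINKING PROJECTION THEOREM FOR FINITELY MANY GENERALIZED NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the theorem of Ibaraki and Kimura on the shrinking projection method for finitely many generalized nonexpansive mappings which have a common fixed point and satisfy a closedness condition. The proof uses neither Mosco convergence, nor an inequality of uniform convexity, nor continuity of the duality mapping. It applies in every reflexive, smooth and strictly convex Banach space with the Kadec-Klee property.

KEYWORDS: Common fixed point; Generalized nonexpansive mapping; Shrinking projection method; Kadec-Klee property.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and put
$$V(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2\qquad(u,v\in E).$$
A self-mapping $T$ of a set $C\subset E$ is *generalized nonexpansive* [6] if its fixed point set $F(T)$ is nonempty and $V(Tu,p)\le V(u,p)$ for all $u\in C$ and $p\in F(T)$. For such mappings, the role of the metric projection onto a set $D$ is taken by the sunny generalized nonexpansive retraction $R_D$, recalled in Section 2. The shrinking projection method goes back to Takahashi, Takeuchi and Kubota [12], who worked in Hilbert spaces. Building on [8, 10], Ibaraki and Kimura obtained the following version.

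**Theorem 1.1** (Ibaraki-Kimura [5, Theorem 4.1]). *Assume that $E$ is uniformly convex and that its norm is Fréchet differentiable. Let $C\subset E$ be nonempty and closed, with $JC$ closed and convex. Let $T_1,\dots,T_r:C\to C$ be generalized nonexpansive, with $F=\bigcap_{i=1}^rF(T_i)\neq\emptyset$, and assume that for every sequence $\{z_n\}\subset C$,*
$$z_n\to z\ \text{ and }\ T_iz_n\to z\ \text{ for all } i=1,\dots,r\quad\Longrightarrow\quad z\in F. \tag{1.1}$$
*Let $\gamma_n,\delta_n^{(i)}\in[0,1]$ satisfy $\liminf_n\gamma_n<1$, $\liminf_n\delta_n^{(i)}>0$ for each $i$, and $\sum_{i=1}^r\delta_n^{(i)}=1$ for each $n$. Given $x\in E$ and $x_1\in C$, put $C_1=C$ and*
$$\begin{cases}y_n=\gamma_nx_n+(1-\gamma_n)\sum_{i=1}^r\delta_n^{(i)}T_ix_n,\\ C_{n+1}=\{z\in C_n:V(y_n,z)\le V(x_n,z)\},\\ x_{n+1}=R_{C_{n+1}}x.\end{cases}$$
*Then $x_n\to R_Fx$ in norm.*

The proof in [5] has two parts. The first follows Kimura and Takahashi [8] and obtains the limit of $\{x_n\}$ from three theorems on Mosco convergence. The second passes from the average $y_n$ to the individual points $T_ix_n$. It compares these points in pairs by a form of Xu's inequality [14, 10], and then applies a lemma of Kamimura and Takahashi [7]. Both tools rest on uniform convexity.

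A Cauchy sequence argument is a known alternative to the first part. See Bauschke, Chen and Wang [2] for Hilbert spaces and, recently, Uba [13] for generalized nonexpansive mappings in uniformly convex and uniformly smooth spaces. The latter proof again relies on the lemma of [7]. Neither replaces the second part, since the general convergence theorems of both papers take the corresponding implication as a hypothesis (the NST-condition in [13]).

In this paper, we reduce the second part to the single estimate (4.3), which holds because $V(\cdot,w)-V(\cdot,p)$ is affine. For the first part, we keep the idea of [8] of projecting onto $\bigcap_nC_n$, but use only the fact that nested nonempty weakly compact sets have a common point. The result is Theorem 4.1, which contains Theorem 1.1 and assumes less about the space and the coefficients. Only textbook facts are used without proof.

The cancellation behind (4.3) is familiar in other settings. It underlies the fact that the mean minimizes an expected Bregman distance [1]. A related Hilbert space computation identifies the fixed points of an average of quasinonexpansive mappings [3, Chapter 4]. Our contribution is to apply it at the limit of the iteration, where it makes both uniform convexity tools unnecessary.

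## 2. Preliminaries

From now on, $E$ is a reflexive, smooth and strictly convex real Banach space. Norm and weak convergence are written $\to$ and $\rightharpoonup$. The mapping $J:E\to E^*$, determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, is a bijection. The squared norms of $E$ and $E^*$ have Gâteaux derivatives $2J$ and $2J^{-1}$, respectively. The *Kadec-Klee property* means that $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. Every uniformly convex Banach space is reflexive and strictly convex and has this property. For these facts, see [4, 11].

For $u\in E$, define $f_u(v^*)=\|u\|^2-2\langle u,v^*\rangle+\|v^*\|^2$ on $E^*$, so that $V(u,v)=f_u(Jv)$. The definitions give the following properties.

(a) $V(u,v)\ge(\|u\|-\|v\|)^2$, and $V(u,v)=0$ exactly when $u=v$. Indeed, $V(u,v)=0$ forces $\langle u,Jv\rangle=\|u\|^2=\|Jv\|^2$, that is, $Jv=Ju$.

(b) $V(\cdot,v)$ and $f_u$ are continuous and convex, hence weakly lower semicontinuous. The sublevel sets of $f_u$ are bounded, hence weakly compact.

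(c) $V(\cdot,v)-V(\cdot,v')$ and $f_u-f_{u'}$ are affine.

(d) $V(u,z)=V(u,v)+V(v,z)+2\langle u-v,Jv-Jz\rangle$.

A mapping $R:E\to D\subset E$ is a *retraction* if it fixes each point of $D$, in which case $F(R)=D$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in E$ and $t\ge0$. The next lemma is known and justifies the notation $R_D$. We prove it so that no work is left to a citation.

**Lemma 2.1** (Ibaraki-Takahashi [6], Kohsaka-Takahashi [9]). *Let $D\subset E$ be nonempty. A mapping $R:E\to D$ is a sunny generalized nonexpansive retraction if and only if, for each $x\in E$, the point $v=Rx$ satisfies*
$$V(x,v)+V(v,z)\le V(x,z)\qquad\text{for all }z\in D. \tag{2.1}$$
*There is at most one such mapping, denoted by $R_D$, and it exists if $JD$ is closed and convex.*

*Proof.* By (d), condition (2.1) is equivalent to
$$\langle x-v,Jv-Jz\rangle\ge0\qquad\text{for all }z\in D. \tag{2.2}$$
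If $v,v'\in D$ both satisfy (2.1) for the same $x$, addition gives $V(v,v')+V(v',v)\le0$, so $v=v'$.

Suppose that $Rx$ is this unique solution for each $x$. Then $R$ is a retraction, because $v=x$ solves (2.2) when $x\in D$. It is sunny, because (2.2) persists when $x$ is replaced by $v+t(x-v)$ with $t\ge0$. It is generalized nonexpansive by (2.1). Conversely, if $R$ has these three properties and $v=Rx$, then $V(v,z)\le V(v+t(x-v),z)$ for $z\in D$ and $t\ge0$. Differentiation at $t=0$ gives (2.2).

If $JD$ is closed and convex, then by (b), $f_x$ attains its minimum over $JD$ at some $Jv$. Its derivative there in the direction $Jz-Jv$ is nonnegative for each $z\in D$, which is (2.2). □

The following fact is also known; compare the treatment of $\{y_n\}$ in [5].

**Lemma 2.2.** *If $E$ has the Kadec-Klee property and $V(z_n,w)\to0$, then $z_n\to w$.*

*Proof.* By (a), $\|z_n\|\to\|w\|$. By (b), every weak subsequential limit $z$ of the bounded sequence $\{z_n\}$ satisfies $V(z,w)\le0$, so $z=w$. Hence $z_n\rightharpoonup w$ by reflexivity, and the Kadec-Klee property applies. □

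## 3. Convergence theorem for retractions onto decreasing sets

The sets in the shrinking projection method decrease, so the following statement can take the place of [5, Theorems 3.1–3.3].

**Theorem 3.1.** *Let $E$ be a reflexive, smooth and strictly convex Banach space. Let $C_1\supset C_2\supset\cdots$ be subsets of $E$ such that each $JC_n$ is closed and convex and $D=\bigcap_nC_n$ is nonempty. Then $R_D$ exists, and $V(R_{C_n}x,R_Dx)\to0$ for every $x\in E$.*

*Proof.* Since $JD=\bigcap_nJC_n$ is closed and convex, $R_D$ exists. Put $w=R_Dx$ and $v_n=R_{C_n}x$. By (2.1), these points minimize $V(x,\cdot)$ over $D$ and $C_n$, respectively. Hence $V(x,v_n)$ is nondecreasing, with a limit $d\le V(x,w)$.

The sets $\{z^*\in JC_n:f_x(z^*)\le d\}$ are weakly compact and decreasing, and the $n$th contains $Jv_n$. They therefore have a common point $Jz$. Then $z\in D$, so $V(x,w)\le V(x,z)\le d$. Since $w\in C_n$, (2.1) yields
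$$V(v_n,w)\le V(x,w)-V(x,v_n)\le d-V(x,v_n)\to0.\qquad\square$$

## 4. Strong convergence theorem for a finite family of mappings

We now prove the main result. It is convenient to write $y_n$ as a single convex combination, with $T_0$ the identity on $C$.

**Theorem 4.1.** *Let $E$ be a reflexive, smooth and strictly convex Banach space with the Kadec-Klee property, and let $C\subset E$ be such that $JC$ is closed and convex. Let $T_1,\dots,T_r:C\to C$ be generalized nonexpansive mappings such that $F=\bigcap_{i=1}^rF(T_i)\ne\emptyset$ and (1.1) holds. Let $\lambda_n^{(0)},\dots,\lambda_n^{(r)}\ge0$ have sum $1$ for each $n$, and assume that*
$$\limsup_{n\to\infty}\ \min_{1\le i\le r}\lambda_n^{(i)}>0. \tag{4.1}$$
*Given $x\in E$ and $x_1\in C$, put $C_1=C$ and*
$$\begin{cases}y_n=\sum_{i=0}^r\lambda_n^{(i)}T_ix_n,\\ C_{n+1}=\{z\in C_n:V(y_n,z)\le V(x_n,z)\},\\ x_{n+1}=R_{C_{n+1}}x.\end{cases}$$
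*Then $\{x_n\}$ is well defined, $R_F$ exists, and $x_n\to R_Fx$ in norm.*

*Proof.* Suppose that $x_n\in C$, that $F\subset C_n\subset C$, and that $JC_n$ is closed and convex, as is the case for $n=1$. For every $p\in F$, convexity gives
$$V(y_n,p)\le\sum_{i=0}^r\lambda_n^{(i)}V(T_ix_n,p)\le V(x_n,p), \tag{4.2}$$
so $F\subset C_{n+1}$. The set $JC_{n+1}=JC_n\cap\{f_{y_n}-f_{x_n}\le0\}$ is closed and convex by (b) and (c). Thus $x_{n+1}\in C$ exists by Lemma 2.1, and the scheme is well defined by induction.

Put $D=\bigcap_nC_n\supset F$ and $w=R_Dx$. Since $w\in C_{n+1}$, Theorem 3.1 gives
$$V(y_n,w)\le V(x_n,w)\to0.$$
Hence $x_n\to w$ and $y_n\to w$ by Lemma 2.2.

Fix $p\in F$. The function $V(\cdot,w)-V(\cdot,p)$ is affine, so its value at $y_n$ is the weighted average of its values at the points $T_ix_n$. Together with (4.2) and the continuity of $V(\cdot,p)$, this gives
$$\begin{aligned}\sum_{i=0}^r\lambda_n^{(i)}V(T_ix_n,w)&=\sum_{i=0}^r\lambda_n^{(i)}V(T_ix_n,p)-V(y_n,p)+V(y_n,w)\\&\le V(x_n,p)-V(y_n,p)+V(y_n,w)\ \longrightarrow\ 0.\end{aligned} \tag{4.3}$$
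The terms on the left are nonnegative. By (4.1), the weights with $i\ge1$ are all bounded away from $0$ along one subsequence $\{n_j\}$. Therefore $V(T_ix_{n_j},w)\to0$ for $i=1,\dots,r$. Lemma 2.2 gives $T_ix_{n_j}\to w$, and so $w\in F$ by (1.1).

Finally, $x$ was arbitrary. For every $x\in E$ we have thus found a point $w\in F$ which satisfies (2.1) on a set containing $F$, and hence on $F$. By Lemma 2.1, $R_F$ exists and $w=R_Fx$. □

We close by checking that Theorem 4.1 covers both sets of coefficients considered in [5].

*Proof of Theorem 1.1.* A uniformly convex space with a Fréchet differentiable norm is reflexive, smooth and strictly convex and has the Kadec-Klee property. Put $\lambda_n^{(0)}=\gamma_n$ and $\lambda_n^{(i)}=(1-\gamma_n)\delta_n^{(i)}$ for $i\ge1$. These weights are nonnegative with sum $1$, and
$$\limsup_{n\to\infty}\min_{1\le i\le r}\lambda_n^{(i)}\ge\Big(1-\liminf_{n\to\infty}\gamma_n\Big)\min_{1\le i\le r}\liminf_{n\to\infty}\delta_n^{(i)}>0.$$
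Hence Theorem 4.1 applies. □

The variant [5, Theorem 4.3], modeled on [10], uses $y_n=\alpha_nx_n+(1-\alpha_n)\sum_{i=0}^r\beta_n^{(i)}T_ix_n$. Its coefficients lie in $[0,1]$ and satisfy $\sum_{i=0}^r\beta_n^{(i)}=1$, $\liminf_n\alpha_n<1$, and $\liminf_n\beta_n^{(i)}>0$ for $i\ge1$. It follows in the same way, with $\lambda_n^{(0)}=\alpha_n+(1-\alpha_n)\beta_n^{(0)}$ and $\lambda_n^{(i)}=(1-\alpha_n)\beta_n^{(i)}$ for $i\ge1$.

**Remark 4.2.** The points $p$ and $w$ in (4.3) must be kept apart, because the inequality $V(T_ix_n,w)\le V(x_n,w)$ is not available until $w\in F$ is known. The printed derivation of [5, (4.2)] uses it before that stage. The step there can be repaired by carrying out the same estimate at a point $p\in F$.

## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res. **6** (2005), 1705–1749.

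[2] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639 (2012).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[5] T. Ibaraki and Y. Kimura, *Convergence of nonlinear projections and shrinking projection methods for common fixed point problems*, J. Nonlinear Anal. Optim. **2** (2011), 225–238.

[6] T. Ibaraki and W. Takahashi, *A new projection and convergence theorems for the projections in Banach spaces*, J. Approx. Theory **149** (2007), 1–14.

[7] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

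[8] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[9] F. Kohsaka and W. Takahashi, *Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces*, J. Nonlinear Convex Anal. **8** (2007), 197–209.

[10] S. Plubtieng and K. Ungchittrakool, *Hybrid iterative methods for convex feasibility problems and fixed point problems of relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. **2008** (2008), Art. ID 583082.

[11] W. Takahashi, *Nonlinear Functional Analysis: Fixed Point Theory and Its Applications*, Yokohama Publishers, 2000.

[12] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[13] M. O. Uba, *Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528 (2026).

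[14] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
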